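# The Price of a Level in Non-Metric Multicommodity Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-metric facility location has a logarithmic approximation if there are many commodities, and also if there is a fixed number of levels. We ask what happens if there are both. In our model every facility has one uplink, a site may be built on repeatedly, and a commodity must be installed at every facility it passes through. Fix the number of levels, suppose that $r$ of the levels above the first charge for installations, and let $h$ be the number of demands. We give a deterministic polynomial-time $O(\log^{r+1}h/(\log\log h)^r)$-approximation. As a function of $h$, this ratio is optimal up to a constant factor unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$. Already for two levels, a logarithmic ratio would imply $\mathrm P=\mathrm{NP}$.

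## 1 Introduction

An instance of uncapacitated facility location (UFL) consists of clients and of sites where facilities can be built. We pay for opening facilities and for linking each client to one of them. In the *non-metric* problem the link costs are arbitrary non-negative numbers, and the best achievable ratio is logarithmic, as for set cover.

Fleischer, Li, Tian and Zhu [6] studied two extensions. In *facility location with service installation costs* (FLSC), clients demand commodities, and a facility pays for each commodity it provides. In *$k$-level facility location* ($k$-UFL) and *$k$-level concentrator location* ($k$-LCLP), a single commodity reaches each client through a chain of $k$ facilities. They obtained a logarithmic ratio for FLSC and the ratio $O(\ln^k n)$ for the $k$-level problems with $n$ clients. They conjectured that $k$-UFL also has a logarithmic approximation.

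The two extensions are treated separately in [6], but a distribution network usually has both features. A product must be stocked at the regional warehouse as well as at the local depot. Is the combined problem still no harder to approximate than set cover?

We show that it is harder, under standard complexity assumptions, and we determine by how much. The exponent $k$ in the bound of [6] can be avoided for one commodity. With many commodities it is the right exponent.

Section 2 defines the problem. Section 3 discusses earlier work and states our results. The algorithm is in Section 4, the lower bounds are in Section 5, and Section 6 lists open problems.

## 2 The Models

### 2.1 Multilevel Facility Location with Service Installation Costs

An instance of $k$-FLSC has a set of clients, a set of commodities, and sets of sites $\mathcal F_1,\dots,\mathcal F_k$. Client $c$ requires a set $S_c$ of commodities. A *demand* is a pair $(c,s)$ with $s\in S_c$. We write $h$ for the number of demands and $M$ for the length of the input.

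Site $f$ has an opening cost $f^0$ and an installation cost $f^s$ for each commodity $s$. There are link costs $c^f$ between clients and $\mathcal F_1$, and link costs between consecutive levels. All costs are non-negative. Installation and link costs may be infinite.

A solution builds facilities at sites. It may use a site several times, paying in full each time. As in $k$-LCLP, every facility on a level $t<k$ gets exactly one *uplink* to a facility on level $t+1$. Demand $(c,s)$ is satisfied if $c$ is linked to a facility on level 1 such that $s$ is installed there and at all its ancestors. We must satisfy all demands at minimum total cost. Each link is paid for once, however many commodities use it.

For $k=1$ this is FLSC. For one commodity that is free to install, it is $k$-LCLP.

For $R\subseteq\{2,\dots,k\}$, let $k$-FLSC$_R$ be the special case in which installation is free on all levels outside $R\cup\{1\}$. Throughout, $k$ and $R$ are fixed, $r=|R|$, and hidden constants may depend on $k$. The unrestricted problem has $r=k-1$.

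### 2.2 The Forest Form

Create a node for each sequence of sites $(f_t,\dots,f_k)$ joined by finite links. Its parent is $(f_{t+1},\dots,f_k)$. It inherits the costs of $f_t$, with the uplink cost added to the opening cost. Two facilities with the same sequence can be merged at no extra cost. Hence, for fixed $k$, we may assume that the sites form a given forest whose leaves are level 1.

A solution then assigns each demand to a leaf. Its cost is $\sum_v g_v(D_v)$, where $D_v$ is the set of demands assigned to leaves below $v$. Here $g_v(\emptyset)=0$, and otherwise

$$g_v(D)=v^0+\sum_{s\text{ occurs in }D}v^s+\sum_{c\text{ occurs in }D}c^v ,$$

where the last sum is present only for leaves. Each $g_v$ is monotone and subadditive.

The forest form also contains $k$-UFL, in which every client pays for its whole path. Make the uplinks free and let $c^v$ be the length of that path.

### 2.3 Two Variants

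Both conventions in Section 2.1 are needed for a polylogarithmic ratio, even for $k=2$.

If a site can be used only once, feasibility is NP-hard. Give each variable of a formula a site on level 1, with possible uplinks to its two literals. Let each literal offer the clauses it satisfies, and let one client demand all clauses.

If a facility may have many uplinks, the problem contains Min-Rep. Take a Label Cover instance (Section 5.1) on a simple graph. Create unit-cost sites $(x,b)$ on level 1 and $(y,a)$ on level 2, and link those that satisfy an edge. Client $x$ can reach the sites $(x,\cdot)$ and demands its neighbours $y$ as commodities. On level 2, only the sites $(y,\cdot)$ offer $y$. Min-Rep is quasi-NP-hard to approximate within $2^{\log^{1-\varepsilon}M}$ [12].

Our lower bounds use forests, so they do not depend on either convention.

## 3 Background and New Results

### 3.1 Earlier Work

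Multicommodity facility location goes back to Ravi and Sinha [16] and to Shmoys, Swamy and Levi [19], who studied metric instances. For non-metric FLSC, a $3H_h$-approximation is given in [6]. Svitkina and Tardos [20] obtained a logarithmic ratio for arbitrary submodular facility costs on one level.

For one commodity and two levels, Zhang [21] gave an $O(\log n)$-approximation. For fixed $k$, the conjecture of [6] follows from the rounding of Garg, Konjevod and Ravi [8], applied to the forest form. It gives the ratio $O(k\log n)$, which is also known for directed Steiner tree on layered graphs [7, 18].

The known superlogarithmic lower bounds for group and directed Steiner tree therefore need a growing number of levels. They include the $\log^{2-\varepsilon}n$ bound of Halperin and Krauthgamer [11], its refinement in [9], and the recent superpolylogarithmic bounds for directed graphs [1, 10]. For the combined problem with fixed $k$, we know of no earlier lower bound beyond that of set cover [4, 5].

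### 3.2 New Results

We approximate $k$-FLSC$_R$ within

$$O\!\left(\log h\cdot\Big(\frac{\log h}{\log\log h}\Big)^{r}\right)$$

(Theorem 3). This is optimal up to a constant factor unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$ (Theorem 8). So an upper level that charges for commodities costs a factor $\log h/\log\log h$, while any other level costs only a constant factor. For unrestricted $k$-FLSC the threshold is $\Theta(\log^k h/(\log\log h)^{k-1})$.

The instances behind this tight bound have exponentially many sites in a small power of $h$. Theorem 8 therefore also gives bounds in terms of the input length $M$. The exponent $r+1$ remains optimal unless NP has quasi-polynomial algorithms. For $r\ge1$, no ratio $O(\log M)$ is possible unless $\mathrm P=\mathrm{NP}$. Under the Projection Games Conjecture, the tight bound is NP-hard in terms of $M$.

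The algorithm combines three known tools: threshold rounding of the Lovász extension [2], grouping fractional values by scale as in [3], and the second moment argument of [8].

The lower bound hashes labels to obtain a set system, in the tradition of [5]. It composes instances level by level, as do Halperin and Krauthgamer [11] and Krishnaswamy and Sviridenko [13]. The new ingredient is a set system with $L$ scales. A satisfying labeling is useful on all scales at once. If no good labeling exists, installation costs confine the gain to what a constant number of scales can give. We state this in a form that multiplies over the levels.

## 4 Approximating $k$-FLSC

We work with the forest form and assume $h\ge4$.

### 4.1 The Relaxation

Call a leaf *admissible* for demand $j$ if serving $j$ there has finite cost. We assume that every demand has such a leaf. Use variables $x_{jf}\ge0$ for the admissible leaves, with $\sum_f x_{jf}=1$. Let $x_{jv}$ be the sum of $x_{jf}$ over the leaves $f$ below $v$. Minimize $\sum_v\hat g_v$, where

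$$\hat g_v=\int_0^1 g_v(\{j:x_{jv}>z\})\,dz .$$

Each cost in $g_v$ contributes to $\hat g_v$ in proportion to the largest $x_{jv}$ among the demands that incur it. So this is a linear program of polynomial size, and its value satisfies $LP\le OPT$. Fix an optimal solution and put

$$y_v=\max_j x_{jv},\qquad B=\lceil\sqrt{\log_2 h}\rceil,\qquad \Lambda=\lfloor\log_B(2kh)\rfloor+2 .$$

Then $B\ge2$, $\Lambda=\Theta(\log h/\log\log h)$ and $B=O(\Lambda)$.

An *$R$-node* is a node on a level in $R$. Demand $j$ is *alive* at $v$ if $x_{jv}>0$ and $x_{ju}\ge y_u/(2kh)$ for every $R$-node $u$ on the path from the root to $v$, including $v$. On each level we have $\sum_u y_u\le\sum_j\sum_u x_{ju}=h$. The nodes where $j$ fails the test therefore carry flow at most $kh/(2kh)$ of $j$, and

$$\sum_{f:\ j\text{ is alive at the leaf }f}x_{jf}\ \ge\ \tfrac12 . \tag{1}$$

### 4.2 One Round

Let $j$ be alive at an internal node $v$. If $v$ is an $R$-node, let $a_{jv}$ be the least integer power of $B$ that is at least $x_{jv}$. Otherwise let $a_{jv}=y_v$. At an $R$-node, $a_{jv}$ takes at most $\Lambda$ values as $j$ varies.

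The *type* of $j$ at $v$ is the sequence $\tau$ of the values $a_{ju}$ along the path from the root to $v$. Its *weight* $w(\tau)$ is its smallest entry. Since flows do not increase along the path, $x_{jv}\le w(\tau)\le1$.

For each type $\tau$ occurring at $v$, create a *copy* $(v,\tau)$ that holds the set $D(v,\tau)$ of demands of this type. Its parent is the copy of the parent node obtained by deleting the last entry of $\tau$. Above all roots we put a virtual root. It has flow 1 for every demand and a single copy, of weight 1, holding all demands.

A round selects the copy of the virtual root and proceeds downwards. For each selected copy $(u,\sigma)$ it does the following, with independent choices.

1. It selects each child copy $(v,\tau)$ with probability $w(\tau)/w(\sigma)$. The *charge* for selecting it is $g_v(D(v,\tau))$.
2. For each leaf child $f$ of $u$, it draws $\theta\in[0,1]$ uniformly. Leaf $f$ *serves* the set $\{j\in D(u,\sigma):x_{jf}>\theta w(\sigma)\}$. The charge is the value of $g_f$ on this set.

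Thus $(v,\tau)$ is selected with probability $w(\tau)$.

**Lemma 1.** *The expected charge of a round is at most $\Phi\cdot LP$, where $\Phi=\max\{\Lambda^r,2B\Lambda^{r-1}\}$.*

*Proof.* Every node has at most $\Lambda^r$ copies. For a leaf $f$, one copy $(u,\sigma)$ of its parent contributes at most

$$w(\sigma)\int_0^1 g_f(\{j:x_{jf}>\theta w(\sigma)\})\,d\theta\le\hat g_f .$$

For an internal node $v$ that is not an $R$-node, one copy contributes $w(\tau)v^0\le y_vv^0=\hat g_v$.

Now let $v$ be an $R$-node, and fix one of the at most $\Lambda^{r-1}$ copies of its parent. The copies of $v$ below it correspond to distinct powers $a\le1$ of $B$. The copy for $a$ has weight at most $a$, and it holds only demands with $x_{jv}>a/B$. The intervals $(a/B^2,a/B]$ are disjoint and have length at least $a/(2B)$. By monotonicity of $g_v$,

$$\sum_a a\,g_v(\{j:x_{jv}>a/B\})\le 2B\,\hat g_v . \qquad\square$$

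**Lemma 2.** *A round serves each demand with probability at least $1/(2k+2)$.*

*Proof.* Let $Z$ count the leaves that serve $j$. A leaf $f$ at which $j$ is alive serves it with probability $x_{jf}$. So $\mathbb E Z\ge1/2$ by (1).

Take two such leaves $f\ne f'$ with lowest common ancestor $u$. Let $w_u\ge x_{ju}$ be the weight of the copy of $u$ that holds $j$. Given that this copy is selected, the two leaves act independently. Hence both serve $j$ with probability $x_{jf}x_{jf'}/w_u$.

For fixed $f$ and $u$, the sum of these probabilities over $f'$ is at most $x_{jf}$. There are $k$ choices of $u$, including the virtual root. Therefore $\mathbb EZ^2\le(k+1)\mathbb EZ$, and

$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{2k+2}. \qquad\square$$

### 4.3 The Algorithm

Run $T=\lceil(2k+2)\ln(2h)\rceil$ independent rounds, and assign each demand to some leaf that served it. Because each $g_v$ is monotone and subadditive, the cost is at most the total charge.

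**Theorem 3.** *For fixed $k$, there is a deterministic polynomial-time $O(\log^{r+1}h/(\log\log h)^r)$-approximation algorithm for $k$-FLSC$_R$.*

*Proof.* By Lemmas 1 and 2, the quantity

$$\frac{\text{total charge}}{3T\Phi\cdot LP}+\#\{\text{unserved demands}\}$$

has expectation at most $1/3+1/2<1$. If $LP=0$, all charges vanish and we omit the first term.

Make all random choices in advance. There are polynomially many, since a node has at most $h$ copies. Each threshold $\theta$ matters only through which of at most $h+1$ intervals contains it. With any subset of the choices fixed, we can compute the expected charge and each demand's failure probability exactly, by recursion over the tree of copies.

The method of conditional expectations thus finds an outcome in which the quantity is below 1. This outcome serves all demands at cost at most $3T\Phi\cdot OPT$. Finally, $T=O(\log h)$ and $\Phi=O(\Lambda^r)$. $\square$

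## 5 Lower Bounds

For $r=0$, Theorem 3 matches the set cover bound. From now on let $r\ge1$. The notation of Section 4 is no longer in use.

### 5.1 Label Cover and Set Cover

A *Label Cover* instance has a bipartite multigraph $(X,Y,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a partial map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $\ell$ satisfies $e=(x,y)$ if $\pi_e(\ell(x))=\ell(y)$. The *value* is the largest fraction of edges satisfied by one labeling.

A reduction from 3SAT has *error* $\delta$ if satisfiable formulas give value 1 and all others give value at most $\delta$. For formulas of size $N$, we use the following deterministic reductions. Each runs in time polynomial in the stated bounds.

- **(MR)** For every $\delta=\delta(N)$, there is one with $|E|\le(N/\delta)^{O(1)}$ and $|\Sigma|,|\Gamma|\le\exp(\delta^{-O(1)})$. This is due to Moshkovitz and Raz [15].
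- **(PR)** For every $\delta=\delta(N)\le1/2$, there is one with $|E|,|\Sigma|,|\Gamma|\le N^{O(\log(1/\delta))}$. This follows from the PCP theorem and parallel repetition [17].

The Projection Games Conjecture [14] implies that some reduction with error $N^{-\Omega(1)}$ has $|E|,|\Sigma|,|\Gamma|\le N^{O(1)}$.

We also use the NP-hardness of approximating set cover [4], in the following form.

- **(SC)** A formula of size $N$ can be mapped in polynomial time to a set system $(U,\mathcal X)$ and an integer $K$. If the formula is satisfiable, then $K$ sets cover $U$. Otherwise every cover has $\Omega(K\log N)$ sets.

### 5.2 A Set System with Many Scales

Let $L\ge4$ be an integer and put $\eta=L^{-r}$. Let $B=2^\beta$ be the least power of two that is at least $2/\eta$, and put

$$Q=B^L,\qquad \delta=\frac{\eta^2}{4Q^2}=2^{-\Theta(L\log L)} .$$

Fix a Label Cover instance. For a vertex $v$ on either side let $\mu(v)=\deg(v)/|E|$.

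Let $G=\mathbb F_2^{\beta L}$. For $1\le i\le L$, let $G_i$ be the subgroup of vectors supported on the first $\beta i$ coordinates. Thus $|G_i|=B^i$ and $|G|=Q$.

We need a family $H$ in which each $\varphi\in H$ specifies maps $\varphi_i:\Gamma\to G_i$ such that

$$\Pr_{\varphi\in H}[\varphi_i(a)=\varphi_i(a')]\le B^{-i}+\delta\qquad(a\ne a'). \tag{2}$$

Polynomial hashing provides one. Identify the labels in $\Gamma$ with distinct binary polynomials of degree less than $d=\lceil\log_2(2|\Gamma|)\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with at least $d/\delta$ elements. For $\varphi=(\zeta,\omega)\in\mathbb F^2$, let $\varphi_i(a)$ consist of the first $\beta i$ coordinates of $\omega\,a(\zeta)$ in a fixed basis.

Two labels agree at $\zeta$ with probability at most $\delta$. If they disagree, then $\omega(a(\zeta)-a'(\zeta))$ is uniform. This proves (2), with $|H|=O(d^2/\delta^2)$.

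The ground set of our system is

$$W=\{1,\dots,L\}\times H\times G\times E .$$

We partition it into *groups*. The group $\gamma=(i,\varphi,q,y)$ contains the elements $(i,\varphi,q,e)$ with $e$ incident to $y\in Y$. For $t\in G$, $x\in X$ and $b\in\Sigma$, define

$$A(t,x,b)=\{(i,\varphi,q,e):\ e\text{ is incident to }x,\ \pi_e(b)\text{ is defined},\ q=t+\varphi_i(\pi_e(b))\}.$$

**Lemma 4.** *If $\ell$ satisfies all edges, then the sets $A(t,x,\ell(x))$ with $t\in G$ and $x\in X$ partition $W$. Each group meets these sets for only one value of $t$.*

*Proof.* For $e=(x,y)$, the element $(i,\varphi,q,e)$ lies in $A(t,x,\ell(x))$ exactly when $t=q-\varphi_i(\ell(y))$. $\square$

Now fix $t$, and give the sets $A(t,x,b)$ weights $\xi(x,b)\ge0$. Suppose that a group is worth taking only to the extent that it is covered beyond a fraction $\eta$. Accordingly, put

$$\xi_t(w)=\min\Big\{1,\sum_{(x,b):\,w\in A(t,x,b)}\xi(x,b)\Big\},\qquad 
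\Pi_t(\xi)=\frac1{|W|}\sum_\gamma\Big(\sum_{w\in\gamma}(\xi_t(w)-\eta)\Big)^{+}.$$

Let $\lambda(\xi)=\sum_x\mu(x)\sum_b\xi(x,b)$. The indicator of a satisfying labeling has $\lambda=1$ and $Q\,\Pi_t=1-\eta$. If no good labeling exists, a factor of order $L$ is lost. On fine scales the weight is spread too thinly to exceed $\eta$, and on coarse scales there is little to cover.

**Lemma 5.** *If the Label Cover instance has value at most $\delta$, then for all $t$ and $\xi$,*

$$Q\,\Pi_t(\xi)\le\frac4L\,\lambda(\xi)+\eta .$$

*Proof.* Write $\lambda=\lambda(\xi)$. Below, $y$ is drawn according to $\mu$, and $e=(x,y)$ is a uniform edge at $y$. For $p\in G_i$ let

$$\rho_{i,\varphi,y}(p)=\mathbb E_{e}\min\Big\{1,\sum_{b:\ \varphi_i(\pi_e(b))=p}\xi(x,b)\Big\}.$$

This is the average of $\xi_t$ over the group $(i,\varphi,t+p,y)$. Groups with $q-t\notin G_i$ contribute nothing to $\Pi_t$. Hence $LQ\,\Pi_t(\xi)=S$, where

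$$S=\sum_{i=1}^L\mathbb E_\varphi\,\mathbb E_y\sum_{p\in G_i}\big(\rho_{i,\varphi,y}(p)-\eta\big)^+ .$$

We must show that $S\le4\lambda+L\eta$.

*Heavy vertices.* Call $x$ heavy if $\sum_b\xi(x,b)>2Q$. The heavy vertices have $\mu$-measure at most $\lambda/(2Q)$, and there are at most $2Q$ pairs $(i,p)$. Setting $\xi$ to zero on the heavy vertices therefore lowers $S$ by at most $\lambda$. It remains to prove $S\le3\lambda+L\eta$ when no vertex is heavy.

Put

$$z_y(a)=\mathbb E_e\sum_{b:\ \pi_e(b)=a}\xi(x,b),\qquad \lambda_y=\sum_a z_y(a).$$

Then $\lambda_y\le2Q$ and $\mathbb E_y\lambda_y\le\lambda$. Independently, give each $x$ the label $b$ with probability $\xi(x,b)/(2Q)$, and each $y$ the label $a$ with probability $z_y(a)/(2Q)$. Assign any remaining probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_y\sum_a z_y(a)^2/(4Q^2)$. Therefore

$$\mathbb E_y\sum_a z_y(a)^2\le4Q^2\delta. \tag{3}$$

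Fix $y$. For given $i$ and $\varphi$, let $Z(p)=\sum_{a:\,\varphi_i(a)=p}z_y(a)$. Then $\rho_{i,\varphi,y}(p)\le\min\{1,Z(p)\}$ and $\sum_pZ(p)=\lambda_y$.

*Coarse scales: $B^i\le B\lambda_y$.* Scale $i$ contributes at most $\min\{B^i,\lambda_y\}$. The scales with $B^i\le\lambda_y$ together contribute at most $2\lambda_y$. At most one scale has $\lambda_y<B^i\le B\lambda_y$. The total is at most $3\lambda_y$, whose average over $y$ is at most $3\lambda$.

*Fine scales: $B^i>B\lambda_y$.* The mean of $Z$ on $G_i$ is $\nu=\lambda_y/B^i<1/B\le\eta/2$. Since $(u-\eta/2)^+\le u^2/(2\eta)$ for all real $u$, we have

$$(Z(p)-\eta)^+\le\frac{(Z(p)-\nu)^2}{2\eta}.$$

By (2),

$$\mathbb E_\varphi\sum_p(Z(p)-\nu)^2=\mathbb E_\varphi\sum_pZ(p)^2-\frac{\lambda_y^2}{B^i}\le\sum_az_y(a)^2+\delta\lambda_y^2 .$$

Sum over the at most $L$ fine scales and average over $y$. By (3) and $\lambda_y\le2Q$, the result is at most $L\cdot8Q^2\delta/(2\eta)=L\eta$. $\square$

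### 5.3 Adding a Level

We consider forest instances in which each client demands one commodity and each commodity is demanded. Client links cost $0$ or $\infty$, and installation costs are finite. Let $m(s)$ be the fraction of clients that demand $s$.

A set $J$ of nodes *reaches* a client if it contains a whole root-to-leaf path whose leaf has a free link to that client. The *$s$-value* of $J$ is the fraction of all clients that demand $s$ and are reached by $J$, minus $\sum_{v\in J}v^s$. For a set $O$ of nodes, let $P_s(O)$ be the largest $s$-value of a subset of $O$. Thus $0\le P_s(O)\le m(s)$.

Call the instance *unprofitable* if

$$\sum_sP_s(O)\le\sum_{v\in O}v^0\qquad\text{for every set }O\text{ of nodes.}$$

In an unprofitable instance, a partial solution that satisfies a fraction $p$ of the clients costs at least $p$. To see this, let $O$ be its open nodes, and for each $s$ take the subset where $s$ is installed.

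From an instance $I$ we build an instance $I'$ with one more level.

- **Clients.** The clients are the pairs $(w,c)$, where $w\in W$ and $c$ is a client of $I$. If $w$ is in group $\gamma$ and $c$ demands $s$, then $(w,c)$ demands the commodity $(\gamma,s)$.
- **Roots.** There is a root for each $t\in G$. Opening it costs $\eta/Q$. Installing $(\gamma,s)$ there costs $\eta\,m(s)|\gamma|/|W|$.
- **Copies.** For each $(x,b)\in X\times\Sigma$, a copy of the forest of $I$ hangs below $t$. In the copy $(t,x,b)$, opening node $v$ and installing $(\gamma,s)$ at $v$ cost, respectively,
$$\frac{4\mu(x)}{LQ}\,v^0\qquad\text{and}\qquad\frac{|\gamma\cap A(t,x,b)|}{|W|}\,v^s .$$
- **Links.** Client $(w,c)$ has a free link to leaf $f$ of the copy $(t,x,b)$ exactly when $w\in A(t,x,b)$ and $c$ has a free link to $f$ in $I$.

**Lemma 6.** *(i) Suppose the Label Cover instance has value 1, and $I$ has a solution with opening cost $C_0$ and installation cost $C_1$. Then $I'$ has a solution with opening cost $4C_0/L+\eta$ and installation cost $C_1+\eta$.*

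*(ii) If the Label Cover instance has value at most $\delta$ and $I$ is unprofitable, then $I'$ is unprofitable.*

*Proof.* (i) Let $\ell$ satisfy all edges. Open all roots, at cost $\eta$. In each copy $(t,x,\ell(x))$, open the nodes of the given solution, at total cost $4C_0/L$.

In these copies, install every $(\gamma,s)$ wherever the given solution installs $s$. The sets $A(t,x,\ell(x))$ partition $W$, so this costs $C_1$. Finally, install each $(\gamma,s)$ at the single root that Lemma 4 gives for $\gamma$. This costs $\eta$ in total, and all demands are now satisfied.

(ii) Fix a set $O'$ of nodes of $I'$. Let $O_{t,x,b}$ be its part in the copy $(t,x,b)$, viewed as a set of nodes of $I$. Define

$$\xi^{t,s}(x,b)=P_s(O_{t,x,b})/m(s).$$

These weights do not depend on a group.

Fix a commodity $(\gamma,s)$ and a set $J'\subseteq O'$. The $(\gamma,s)$-value of $J'$ is at most the sum, over the roots $t\in J'$, of the value of the part of $J'$ in the tree of $t$. Fix such a root. View the part of $J'$ in the copy $(t,x,b)$ as a set of nodes of $I$. Write its $s$-value as $\mathrm{gain}_{x,b}-\mathrm{pay}_{x,b}$, the fraction reached minus the installation cost. This difference is at most $m(s)\,\xi^{t,s}(x,b)$.

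In the next formula, the inner sums range over the pairs $(x,b)$ with $w\in A(t,x,b)$. The value of the part of $J'$ in the tree of $t$ is at most

$$\frac1{|W|}\sum_{w\in\gamma}\Big(\min\Big\{m(s),\sum \mathrm{gain}_{x,b}\Big\}-\sum\mathrm{pay}_{x,b}-\eta\,m(s)\Big)
\le\frac{m(s)}{|W|}\sum_{w\in\gamma}\big(\xi^{t,s}_t(w)-\eta\big).$$

Take positive parts, sum over the roots in $O'$ and over all groups, and apply Lemma 5:

$$\sum_\gamma P_{(\gamma,s)}(O')\le m(s)\sum_{t\in O'\cap G}\Pi_t(\xi^{t,s})
\le\sum_{t\in O'\cap G}\Big(\frac{\eta\,m(s)}Q+\sum_{x,b}\frac{4\mu(x)}{LQ}\,P_s(O_{t,x,b})\Big).$$

Now sum over $s$. We have $\sum_s m(s)=1$, and $\sum_sP_s(O_{t,x,b})\le\sum_{v\in O_{t,x,b}}v^0$ because $I$ is unprofitable. So the right side is at most the opening cost of $O'$. $\square$

### 5.4 The Reduction

Let $I_0$ consist of one client, one commodity and one site. The opening cost is 1, and the link and the installation are free. This instance is unprofitable. Apply the construction $r$ times to obtain $I_r$, which has $r+1$ levels and $|W|^r$ clients.

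By Lemma 6, if the Label Cover value is 1, then $I_r$ has a solution of cost at most

$$(4/L)^r+2r\eta=(4^r+2r)L^{-r}.$$

If the value is at most $\delta$, then $I_r$ is unprofitable. One more logarithmic factor comes from set cover, and it needs no further level.

**Lemma 7.** *Take a formula of size $N\le N'$ and a Label Cover instance obtained from it with error $\delta$. In time $(N'|E||\Sigma||\Gamma|/\delta)^{O(1)}$ we can build an instance of $k$-FLSC$_R$ with $h\le(N'|E|\log(2|\Gamma|)/\delta)^{O(1)}$ and an integer $K$, such that:*

- *if the formula is satisfiable, then $OPT=O(KL^{-r})$;*
- *otherwise, $OPT=\Omega(K\log N')$.*

*Proof.* Pad the formula to size $N'$ and apply (SC). For each set $V\in\mathcal X$, take a copy of the forest of $I_r$, with the same commodities and costs. The clients are the pairs $(u,c)$, where $u\in U$ and $c$ is a client of $I_r$. Client $(u,c)$ demands the same commodity as $c$. It has the links of $c$ in the copy $V$ if $u\in V$, and no links there otherwise.

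If the formula is satisfiable, use the cheap solution of $I_r$ in the $K$ copies that form a cover.

Otherwise consider any feasible solution. Its restriction to the copy $V$ is a partial solution of $I_r$, which satisfies some fraction $p_V$ of the clients of $I_r$. For each client $c$ of $I_r$, the sets $V$ whose restrictions satisfy $c$ must cover $U$. Averaging over $c$ gives $\sum_Vp_V=\Omega(K\log N')$. Since $I_r$ is unprofitable, the solution pays at least $p_V$ in the copy $V$.

Place the leaves on level 1 and the other $r$ levels on the levels in $R$. On each remaining level, insert a free parent above every node of the level below. This does not change the optimum.

There are $|U|\,|W|^r$ demands, where $|W|=L|H|Q|E|$. Each application of the construction multiplies the number of nodes by $O(Q|X||\Sigma|)$. The size and time bounds follow, because $L,Q\le1/\delta$. $\square$

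**Theorem 8.** *Fix $k$ and $R$ with $r=|R|\ge1$. In each case below, no deterministic polynomial-time algorithm approximates $k$-FLSC$_R$ within the stated ratio. Here $c>0$ is a suitable constant.*

*(a) The ratio $c\log^{r+1}h/(\log\log h)^r$, if $\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$.*

*(b) The ratio $\log^{r+1-\varepsilon}M$ for any fixed $0<\varepsilon<1$, if $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$.*

*(c) The ratio $c\log M\cdot(\log\log M/\log\log\log M)^r$, if $\mathrm P\ne\mathrm{NP}$.*

*(d) The ratio $c\log^{r+1}M/(\log\log M)^r$, if $\mathrm P\ne\mathrm{NP}$ and the Projection Games Conjecture holds.*

*This holds even if the sites form a forest, each client demands one commodity, and all links cost $0$ or $\infty$.*

*Proof.* Lemma 7 gives a gap of $\Omega(L^r\log N')$, and $\log(1/\delta)=\Theta(L\log L)$. We choose the parameters in four ways. Below, $\kappa>0$ is a small constant.

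(a) By assumption there is an $\varepsilon_0>0$ such that 3SAT cannot be decided in time $2^{N^{\varepsilon_0}}$. Use (MR) with $N'=N$ and $L=\lfloor\kappa\log N/\log\log N\rfloor$. Then $1/\delta\le N^{O(\kappa)}$. Hence $h\le N^{O(1)}$, and the reduction takes time $\exp(N^{O(\kappa)})$.

Choose $\kappa$ so that this time is at most $\exp(N^{\varepsilon_0/2})$ for large $N$. The gap is

$$\Omega\Big(\frac{\log^{r+1}N}{(\log\log N)^r}\Big)=\Omega\Big(\frac{\log^{r+1}h}{(\log\log h)^r}\Big).$$

A polynomial-time algorithm with a smaller ratio would decide 3SAT in time $\exp(O(N^{\varepsilon_0/2}))$, a contradiction.

(b) Use (PR) with $L=\lceil\log_2^aN\rceil$ and $N'=2^L$, for a large integer constant $a$. The reduction takes quasi-polynomial time. For large $N$ we have $\log M=O(L\log L\log N)\le L^{1+2/a}$. The gap $\Omega(L^{r+1})$ exceeds $\log^{r+1-\varepsilon}M$ provided that $(1+2/a)(r+1-\varepsilon)<r+1$.

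(c) Use (MR) with $N'=N$ and $L=\lfloor\kappa\log\log N/\log\log\log N\rfloor$. Then $1/\delta\le(\log N)^{O(\kappa)}$, so both alphabets have size at most $N$ if $\kappa$ is small. The reduction is polynomial, and the gap is as stated.

(d) Choose $L$ and $N'$ as in (a), with $\kappa$ small enough that the conjectured reduction has error at most $\delta$. The whole reduction is then polynomial, so $M\le N^{O(1)}$. $\square$

## 6 Conclusions

For a fixed number of levels, the approximability of $k$-FLSC is governed by how many levels above the first distinguish between commodities. Under the assumption of Theorem 8(a), each such level multiplies the threshold by $\Theta(\log h/\log\log h)$. In particular, the logarithmic ratio conjectured in [6] for one commodity does not extend to many commodities unless $\mathrm P=\mathrm{NP}$.

Two questions remain. First, can the tight lower bound be proved under $\mathrm P\ne\mathrm{NP}$ alone? Second, our hard instances have polynomially many commodities in the size of the formula. With a constant number of commodities, we can instead give each node a copy for every subset of them, and the ratio $O(\log h)$ returns. It would be interesting to find the threshold between these two extremes.
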